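\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dup}{\mathsf{d}_{\uparrow}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gh}{\mathfrak{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Optimality and polynomial-time convergence of untempered\\ Langevin dynamics for ferromagnetic targets}
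\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether geometric tempering can accelerate the Wasserstein gradient flow of the Kullback--Leibler divergence. We show that it cannot if the target $\pi$ is totally positive and the initial density ratio $\mu_0/\pi$ is increasing: the untempered flow is at least as close to $\pi$ as every tempered flow, at all times and in every $f$-divergence. Guarantees for annealing therefore become guarantees for plain Langevin dynamics. We use this to prove that Langevin dynamics, started from one of two ordered configurations chosen at random, samples the lattice $\varphi^4$ model in polynomial time throughout its symmetry-broken phase, in every lattice dimension $D\ge2$. In a positive field we obtain polynomial time on every graph of bounded degree, at every temperature, for all superquadratic potentials with the Lee--Yang property. The main new ingredient is a weak Poincar\'e inequality for the absolute values of the coordinates. It also shows that Langevin dynamics with cluster flips converges in polynomial time at all temperatures, including the critical one.
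\end{abstract}

\section{Introduction}

Many algorithms for sampling from an unnormalised density $\pi$ discretise a gradient flow of the Kullback--Leibler (KL) divergence. The Wasserstein (W) gradient flow is the law of the Langevin diffusion \citep{jko}, and it converges quickly from arbitrary initial conditions when $\pi$ has a good Poincar\'e or log-Sobolev constant \citep{bgl}. For multimodal targets these constants are typically very poor. A common response is to replace $\pi$ by the moving target $\pi_t\propto\pi^{\lambda_t}\mu_0^{1-\lambda_t}$, where $\mu_0$ is the initial distribution and $\lambda_t\in[0,1]$ is a tempering schedule.

It is not well understood when this helps. \citet{chehab} and \citet{guotao} bound the error of tempered Langevin dynamics, and the former also give targets for which it is slow. \citet{cp} prove that tempering never accelerates the Fisher--Rao (FR) gradient flow, using the explicit solution of that flow. Their upper bounds and experiments suggest the same conclusion for the W flow, but upper bounds cannot decide which of two flows is faster.

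In this work we obtain an exact comparison for the W flow when the target is totally positive. We then use it constructively: if tempering never helps, one can show that the untempered flow is fast by finding a single tempered flow that is fast. We carry this out for ferromagnetic targets with continuous coordinates. The leading example is the lattice $\varphi^4$ model, a standard benchmark for annealed and learned samplers \citep{aks,nets}. Above its critical temperature this model satisfies a log-Sobolev inequality uniformly in the volume \citep{bd}. Below it, the spectral gap of the Langevin diffusion on a box is exponentially small in the surface area \citep{gpps}. To our knowledge, no polynomial convergence bound from an explicit initial condition was known for Langevin dynamics anywhere in this phase.

The paper makes three contributions.
\begin{itemize}
\item For totally positive targets and increasing $\mu_0/\pi$, no tempering schedule, fixed or adaptive, improves on the untempered W flow (Theorem~\ref{thm:never}). Weak Poincar\'e inequalities along a tempering path thus control the untempered flow (Proposition~\ref{prop:transfer}).
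\item Untempered Langevin dynamics with an ordered initial condition converges in polynomial time for the $\varphi^4$ model in the whole symmetry-broken phase, and for Lee--Yang ferromagnets of bounded degree in a positive field (Theorem~\ref{thm:main}). For quartic potentials, so does its Euler discretisation (Corollary~\ref{cor:ula}).
\item For Lee--Yang ferromagnets, the signs of the coordinates are the only obstruction to fast convergence (Proposition~\ref{prop:moduli} and Theorem~\ref{thm:cluster}). Adding cluster flips to Langevin dynamics gives polynomial convergence at every temperature, with or without a field (Corollary~\ref{cor:cluster}).
\end{itemize}

\paragraph*{Notation}
We identify distributions on $\R^d$ with their densities and write $\pi=\exp(-V_\pi)$. We denote by $(P_t)_{t\ge0}$ the semigroup of $dX_t=-\nabla V_\pi(X_t)dt+\sqrt2\,dB_t$, so that $\mu_0P_t$ is the untempered W flow. The order $x\le y$ is coordinatewise, and $f$ is \emph{increasing} if $x\le y$ implies $f(x)\le f(y)$. A function is \emph{even} if $f(-x)=f(x)$. We set $\osc(f)=\sup f-\inf f$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $S\subset\{1,\dots,d\}$, $x_S$ is the restriction of $x$ to $S$, and $x^S$ is $x$ with the signs of the coordinates in $S$ reversed. Positive constants $c,C$ may change from line to line and never depend on $d$.

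\section{Tempered dynamics for totally positive targets}
\label{sec:tp}

\subsection{Comparison with the untempered flow}

The tempered W flow $\mu_t^{\textrm{T-W}}$ is the law of $dY_t=\nabla\log\pi_t(Y_t)dt+\sqrt2\,dB_t$ with $Y_0\sim\mu_0$. This equation has the form
\begin{align}
\label{eq:controlled}
dY_t=\big(-\nabla V_\pi(Y_t)+u_t\big)dt+\sqrt2\,dB_t,
\end{align}
with $u_t=(1-\lambda_t)\nabla\log(\mu_0/\pi)(Y_t)$. We allow any progressively measurable, locally integrable $u$. We consider targets which are multivariate totally positive of order two \citep{kr}; they need not be log-concave.

\begin{assumption}
\label{ass:tp}
$V_\pi$ is smooth, its Hessian is bounded below, and $\partial_i\partial_jV_\pi\le0$ for all $i\ne j$.
\end{assumption}

\begin{theorem}[Tempering never helps]
\label{thm:never}
Suppose that Assumption~\ref{ass:tp} holds and that $\mu_0/\pi$ is increasing. Let $Y$ solve \eqref{eq:controlled} with $Y_0\sim\mu_0$ and $u_t\ge0$. Then, for every $t\ge0$ and every $f$-divergence $D_f$,
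\begin{align*}
D_f(\mu_0P_t\|\pi)\le D_f(\mathrm{Law}(Y_t)\|\pi).
\end{align*}
In particular, $\KL(\mu_0P_t\|\pi)\le\KL(\mu_t^{\textrm{T-W}}\|\pi)$ for every schedule with values in $[0,1]$.
\end{theorem}

Appendix~\ref{app:never} contains the proof. This is the counterpart for the W flow of the FR comparison in \citet[Proposition 3]{cp}. The schedule need not be monotone, and it may depend on the law or the past of the process. The step from a stochastic order to a divergence is the one used by \citet[Theorem 2.5]{pw} for total variation in monotone spin systems.

\begin{example}
In one dimension the condition on mixed derivatives is empty. For $\mu_0=\mathcal N(0,1)$ and $\pi=\frac12\mathcal N(0,1)+\frac12\mathcal N(m,1)$ the ratio $\mu_0/\pi$ is monotone, so Theorem~\ref{thm:never} applies, after a reflection if $m>0$. This is the bimodal test case of \citet[Section 4]{cp}. The ordering of W flows observed there for several schedules holds for all schedules and all $m$.
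\end{example}

\subsection{From tempered to untempered guarantees}

We quantify the comparison through the one-sided distance
\begin{align*}
\dup(\mu,\nu):=\sup\{\mu(f)-\nu(f):\ f:\R^d\to[0,1]\text{ increasing}\}\le\TV(\mu,\nu).
\end{align*}
Following \citet{rw}, we say that $\nu$ satisfies the weak Poincar\'e inequality $\mathrm{WPI}(A,\delta)$ if, for all bounded $f\in H^1(\nu)$,
\begin{align}
\label{eq:wpi}
\Var_\nu(f)\le A\int\norm{\nabla f}^2d\nu+\delta\,\osc(f)^2.
\end{align}
The last term allows the inequality to ignore modes of very small mass.

\begin{proposition}
\label{prop:transfer}
Suppose that Assumption~\ref{ass:tp} holds. Let $\pi_0,\dots,\pi_M$ have smooth potentials with Hessians bounded below, and let each $\pi_j/\pi$ be increasing. If $\pi_j$ satisfies $\mathrm{WPI}(A,\delta)$ and $\chi^2(\pi_{j-1}\|\pi_j)\le W$ for $j=1,\dots,M$, then for all $\tau>0$
\begin{align*}
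\dup(\pi_0P_{M\tau},\pi_M)\le M\sqrt{W(A/\tau+\delta)}.
\end{align*}
When $\pi_M=\pi$, the left-hand side equals $\TV(\pi_0P_{M\tau},\pi)$.
\end{proposition}

See Appendix~\ref{app:transfer} for a proof. That weak Poincar\'e inequalities along a path control \emph{annealed} dynamics is due to \citet{hmrw}. Here the path enters only the analysis, and the dynamics targets $\pi$ throughout. \citet{fy} use monotonicity in a similar spirit to compare Glauber dynamics with field dynamics for two-valued spins.

\section{Ferromagnetic targets}
\label{sec:ferro}

Let $G$ be a graph on $\{1,\dots,d\}$ with degrees at most $\Delta$, where $\Delta\ge2$, and let its edges carry couplings $J_{ij}\in[0,\beta]$. For a field $h\ge0$ define
\begin{align}
\label{eq:model}
\nu_h(x)\propto\exp\Big(-\sum_iU(x_i)+\sum_{ij\in G}J_{ij}x_ix_j+h\sum_ix_i\Big).
\end{align}
Our target is $\pi=\nu_b$ for a fixed $b\ge0$. For $H>b$, the family $(\nu_h)_{b\le h\le H}$ is the geometric path between $\nu_H$ and $\pi$.

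\begin{assumption}
\label{ass:ly}
$U$ is smooth and even, $U''(s)\to\infty$ as $|s|\to\infty$, and $U$ has the Lee--Yang property: all zeros of the entire function $z\mapsto\int_\R e^{zs-U(s)}ds$ are purely imaginary.
\end{assumption}

Under Assumption~\ref{ass:ly}, every $\nu_h$ satisfies Assumption~\ref{ass:tp}. The $\varphi^4$ potential $U(s)=\kappa s^4+as^2$ satisfies Assumption~\ref{ass:ly} for all $\kappa>0$ and $a\in\R$ \citep{sg}. So do $\kappa s^{2m}-as^2$ and $\kappa\cosh s-as^2$ for $m\ge2$ and $a\ge0$ \citep{polya}. We distinguish two settings.
\begin{itemize}
\item[(a)] \emph{Positive field.} $U$ satisfies Assumption~\ref{ass:ly} and $b>0$. The graph and couplings are arbitrary subject to the bounds $\Delta$ and $\beta$.
\item[(b)] \emph{Broken symmetry.} $U$ is a $\varphi^4$ potential and $b=0$. The graph is the torus $(\Z/N\Z)^D$ with $D\ge2$, so that $d=N^D$, and $J_{ij}\equiv\beta>\beta_c$. Here $\beta_c=\beta_c(U,D)$ is the threshold for spontaneous magnetisation.
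\end{itemize}

\subsection{Continuous time convergence}

\begin{theorem}[Untempered W]
\label{thm:main}
In either setting there is $C=C(U,\Delta,\beta,b)$ with the following property. Let $\varepsilon\in(0,1/2)$, let $x\in\R^d$ satisfy $\min_ix_i\ge C\sqrt{\log(d/\varepsilon)}$, and let $t\ge(d/\varepsilon)^C\log\norm{x}$.
\begin{itemize}
\item In setting (a), $\TV(\delta_xP_t,\pi)\le\varepsilon$.
\item In setting (b), $\TV\big(\tfrac12\delta_xP_t+\tfrac12\delta_{-x}P_t,\pi\big)\le\varepsilon$, provided that $\varepsilon\ge e^{-N/C}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The initial condition can be a constant vector, so no warm start and no samples from $\pi$ are needed. There is no condition on the temperature in (a), and none beyond $\beta>\beta_c$ in (b).

The closest earlier results concern Glauber dynamics for the Ising model. \citet{gs} start it from a random ground state on the torus and prove, for all $\beta>\beta_c$, near-linear mixing for $D=2$ and quasi-polynomial mixing for $D\ge3$. More recently, \citet{gg} obtained polynomial mixing in the plane with plus boundary conditions, and \citet{ps} and \citet{gst} studied convergence within a phase on random regular graphs. For Langevin dynamics, \citet{ggy} prove fast low-temperature mixing from symmetric initial conditions in a spiked matrix model. The method of \citet{gs} needs spatial mixing within a phase and a worst-case mixing bound on small boxes. Theorem~\ref{thm:main} uses neither, and rests instead on inequalities along the tempering path.

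\subsection{Functional inequalities along the tempering path}
\label{sec:ineq}

In this subsection Assumption~\ref{ass:ly} is in force, $H>0$ is fixed, $h\in[0,H]$, and constants may depend on $U,\Delta,\beta,H$. Write $x_i=\sigma_ir_i$ with $r_i=|x_i|$. Given $r$, the signs $\sigma$ follow an Ising model. The difficulty specific to continuous coordinates is that the law $\nu_h^+$ of $r$ contains the partition function of this Ising model, and could itself have bottlenecks. The Lee--Yang property excludes them at every temperature.

\begin{proposition}
\label{prop:moduli}
For all $k\ge1$ and all bounded $F\in C^1((0,\infty)^d)$,
\begin{align*}
\Var_{\nu_h^+}(F)\le C(d+k)^8\int\norm{\nabla F}^2d\nu_h^++e^{-k}\osc(F)^2.
\end{align*}
\end{proposition}

The proof, in Appendix~\ref{app:moduli}, uses canonical paths between random currents. Such paths go back to \citet{js}, and the pairing condition that makes them work is the windability of \citet{mcq}. A related switching lemma for limits of Ising block spins is due to \citet{tangled}. Our observation is that the pairing condition follows directly from the Lee--Yang factorisation of the Laplace transform.

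To handle the signs we use the random cluster representation. Add a ghost vertex $\gh$ with $x_\gh=1$, joined to every vertex with coupling $J_{i\gh}=h$. Given $x\sim\nu_h$, declare each edge $ij$ open independently with probability $1-\exp(-2J_{ij}(x_ix_j)_+)$. Let $\omega$ be the set of open edges and $\Pb_h$ the law of $(x,\omega)$. The connected components of $\omega$ are called clusters, and $\cC_v$ denotes the cluster of $v$. For a cluster $\cC\not\ni\gh$, the flip $x\mapsto x^\cC$ preserves the joint density.

\begin{theorem}
\label{thm:cluster}
Let $\cC_*=\cC_\gh$. For all $k\ge1$ and all bounded $f\in H^1(\nu_h)$,
\begin{align*}
\Var_{\nu_h}(f)\le C(d+k)^{15}\Big(\int\norm{\nabla f}^2d\nu_h+\E_h\sum_{\cC\ne\cC_*}\big(f(x^\cC)-f(x)\big)^2+e^{-k}\osc(f)^2\Big).
\end{align*}
If $h=0$ and $f$ is even, the ghost may be deleted and $\cC_*$ may be any cluster, chosen as a function of $\omega$.
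\end{theorem}

This combines Proposition~\ref{prop:moduli} with the argument of \citet{gj} for the Ising model (Appendix~\ref{app:cluster}). It remains to control cluster flips by gradients. We sweep across a cluster one coordinate at a time, at a cost exponential in its largest cross-section. In settings (a) and (b) these cross-sections have exponential tails, which gives the next result (Appendix~\ref{app:wpi}).

\begin{proposition}
\label{prop:wpi}
There is $C=C(U,\Delta,\beta,b,H)$ such that the following holds for $k\ge\log(3d)$.
\begin{itemize}
\item In setting (a), $\nu_h$ satisfies $\mathrm{WPI}(e^{Ck},e^{-k})$ for all $h\in[b,H]$.
\item In setting (b), if $k\le N/C$, then $\nu_h$ satisfies $\mathrm{WPI}(e^{Ck},e^{-k})$ for all $h\in[Ck/d,H]$, and $\nu_0$ satisfies the same inequality for even functions.
\end{itemize}
\end{proposition}

\subsection{Langevin dynamics with cluster flips}

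Lattice simulations commonly alternate local moves with cluster flips \citep{bt,wolff}. Consider the following version of this scheme. The process follows the Langevin diffusion, and each vertex $v$ carries a Poisson clock of rate one. When it rings, $\omega$ is drawn given $x$, and $\cC_v$ is flipped unless it contains the ghost.

\begin{corollary}
\label{cor:cluster}
Let Assumption~\ref{ass:ly} hold, $b\ge0$ and $\varepsilon\in(0,1/2)$. Started from the product density proportional to $\prod_ie^{-U(x_i)}$, this process is within $\varepsilon$ of $\pi$ in total variation at all times $t\ge C(d+\log(1/\varepsilon))^{16}$, where $C=C(U,\Delta,\beta,b)$.
\end{corollary}

The exponent is universal, and the result covers the critical $\varphi^4$ model in every dimension. The proof is in Appendix~\ref{app:cor}.

\subsection{Discrete time convergence}

The unadjusted Langevin algorithm (ULA) is $X_n=X_{n-1}-\gamma\nabla V_\pi(X_{n-1})+\sqrt{2\gamma}\,\xi_n$, with independent standard Gaussian vectors $\xi_n$. It inherits Theorem~\ref{thm:main} (see Appendix~\ref{app:cor}).

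\begin{corollary}
\label{cor:ula}
Let $U$ be a $\varphi^4$ potential, take $C$ and $\varepsilon$ as in Theorem~\ref{thm:main}, and let all coordinates of $x$ equal $C\sqrt{\log(d/\varepsilon)}$. Start ULA from $\delta_x$ in setting (a) and from $\frac12\delta_x+\frac12\delta_{-x}$ in setting (b). For some $C'$ independent of $d$ and $\varepsilon$, there are $\gamma>0$ and $n\le(d/\varepsilon)^{C'}$ such that $\TV(\mathrm{Law}(X_n),\pi)\le2\varepsilon$.
\end{corollary}

\section{Discussion}

For totally positive targets with an increasing initial ratio, the limitation of tempering found by \citet{cp} for the FR flow also holds for the W flow. The tempering path nevertheless remains useful in proofs. It shows that plain Langevin dynamics, suitably initialised, is a polynomial-time sampler for ferromagnetic targets even where the spectral gap is exponentially small.

Our results have several limitations. The exponent in Theorem~\ref{thm:main} is not optimised, and our bound on it deteriorates as $b\downarrow0$ or $\beta\downarrow\beta_c$. At the critical point we prove polynomial convergence only with cluster flips. The initial condition uses knowledge of the ordered phases, so we say nothing about the value of tempering for finding unknown modes. Finally, the proof of Theorem~\ref{thm:never} couples trajectories and does not cover reweighting. We leave open whether a similar comparison holds for the Wasserstein--Fisher--Rao flow.

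\begin{thebibliography}{99}\small
\bibitem[Albergo et al.(2019)]{aks} M. Albergo, G. Kanwar and P. Shanahan. Flow-based generative models for Markov chain Monte Carlo in lattice field theory. \emph{Phys. Rev. D}, 100, 2019.
\bibitem[Albergo and Vanden-Eijnden(2024)]{nets} M. Albergo and E. Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.
\bibitem[Bakry et al.(2014)]{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bauerschmidt and Dagallier(2024)]{bd} R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. \emph{Comm. Pure Appl. Math.}, 77, 2024.
\bibitem[Brower and Tamayo(1989)]{bt} R. Brower and P. Tamayo. Embedded dynamics for $\varphi^4$ theory. \emph{Phys. Rev. Lett.}, 62, 1989.
\bibitem[Chehab et al.(2025)]{chehab} O. Chehab, A. Korba, A. Stromme and A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. \emph{ICLR}, 2025.
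\bibitem[Crucinio and Pathiraja(2026)]{cp} F. R. Crucinio and S. Pathiraja. Properties and limitations of geometric tempering for gradient flow dynamics. arXiv:2604.20301, 2026.
\bibitem[Dalalyan(2017)]{dal} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[Deuschel and Pisztora(1996)]{dp} J.-D. Deuschel and A. Pisztora. Surface order large deviations for high-density percolation. \emph{Probab. Theory Related Fields}, 104, 1996.
\bibitem[Feng and Yang(2025)]{fy} W. Feng and M. Yang. Rapid mixing of Glauber dynamics for monotone systems via entropic independence. arXiv:2507.11031, 2025.
\bibitem[Galanis and \v{S}tefankovi\v{c}(2026)]{gst} A. Galanis and D. \v{S}tefankovi\v{c}. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.
\bibitem[Ganguly and Gheissari(2026)]{gg} S. Ganguly and R. Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.
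\bibitem[Gheissari et al.(2026)]{ggy} R. Gheissari, C. Grant and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.
\bibitem[Gheissari and Sinclair(2023)]{gs} R. Gheissari and A. Sinclair. Low-temperature Ising dynamics with random initializations. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem[Ginibre(1970)]{gin} J. Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.}, 16, 1970.
\bibitem[Grimmett and Janson(2009)]{grj} G. Grimmett and S. Janson. Random even graphs. \emph{Electron. J. Combin.}, 16, 2009.
\bibitem[Gunaratnam et al.(2022)]{tangled} T. Gunaratnam, C. Panagiotis, R. Panis and F. Severo. Random tangled currents for $\varphi^4$: translation invariant Gibbs measures and continuity of the phase transition. arXiv:2211.00319, 2022.
\bibitem[Gunaratnam et al.(2025)]{gpps} T. Gunaratnam, C. Panagiotis, R. Panis and F. Severo. The supercritical phase of the $\varphi^4$ model is well behaved. arXiv:2501.05353, 2025.
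\bibitem[Guo and Jerrum(2018)]{gj} H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem[Guo et al.(2025)]{guotao} W. Guo, M. Tao and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. \emph{ICLR}, 2025.
\bibitem[Huang et al.(2024)]{hmrw} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.
\bibitem[Jerrum and Sinclair(1993)]{js} M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem[Jordan et al.(1998)]{jko} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29, 1998.
\bibitem[Karlin and Rinott(1980)]{kr} S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.}, 10, 1980.
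\bibitem[Liese and Vajda(2006)]{lv} F. Liese and I. Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem[Liggett et al.(1997)]{lss} T. Liggett, R. Schonmann and A. Stacey. Domination by product measures. \emph{Ann. Probab.}, 25, 1997.
\bibitem[McQuillan(2013)]{mcq} C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.
\bibitem[Newman(1975)]{new} C. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.}, 41, 1975.
\bibitem[Paliy and Sohn(2026)]{ps} V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.
\bibitem[Peres and Winkler(2013)]{pw} Y. Peres and P. Winkler. Can extra updates delay mixing? \emph{Comm. Math. Phys.}, 323, 2013.
\bibitem[Pisztora(1996)]{pis} A. Pisztora. Surface order large deviations for Ising, Potts and percolation models. \emph{Probab. Theory Related Fields}, 104, 1996.
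\bibitem[P\'olya(1927)]{polya} G. P\'olya. \"Uber trigonometrische Integrale mit nur reellen Nullstellen. \emph{J. Reine Angew. Math.}, 158, 1927.
\bibitem[R\"ockner and Wang(2001)]{rw} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185, 2001.
\bibitem[Simon and Griffiths(1973)]{sg} B. Simon and R. Griffiths. The $(\varphi^4)_2$ field theory as a classical Ising model. \emph{Comm. Math. Phys.}, 33, 1973.
\bibitem[Strassen(1965)]{str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Sylvester(1976)]{syl} G. Sylvester. Inequalities for continuous-spin Ising ferromagnets. \emph{J. Stat. Phys.}, 15, 1976.
\bibitem[Tim\'ar(2013)]{tim} \'A. Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.}, 141, 2013.
\bibitem[Wolff(1989)]{wolff} U. Wolff. Collective Monte Carlo updating for spin systems. \emph{Phys. Rev. Lett.}, 62, 1989.
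\end{thebibliography}

\appendix

\section{Preliminary results}
\label{app:prelim}

Let $\rho\propto e^{-U}$ be the single-site probability density. We use the following known facts.
\begin{itemize}
\item[(F1)] Under a totally positive density, increasing functions are nonnegatively correlated \citep{kr}. Hence multiplying it by an increasing (decreasing) function and normalising raises (lowers) the expectation of every increasing function.
\item[(F2)] A $1$-strongly log-concave density on a convex set has Poincar\'e constant at most $1$, and $1$-Lipschitz functions exceed their mean by $t$ with probability at most $e^{-t^2/2}$. Bounded perturbations of the potential change the Poincar\'e constant by a bounded factor \citep{bgl}. Since $U''\to\infty$, $U$ is a bounded perturbation of a $1$-strongly convex function. So the densities proportional to $e^{as-U(s)}$ on $\R$, and to $s^je^{-U(s)}$ on $(0,\infty)$, have Poincar\'e constants bounded uniformly in $a\in\R$ and $j\ge0$.
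\item[(F3)] If $\nabla^2V_\pi\succeq-KI$ and $0\le f\le1$, then $\norm{\nabla P_1f}\le C(K)$ \citep[Section 4.7]{bgl}.
\item[(F4)] Consider a ferromagnet \eqref{eq:model} with $h=0$ and even single-site measures, which may depend on the site. If $f,g$ are monomials in the variables $x_i$ and $|x_i|$, then $\E[fg]\ge\E[f]\E[g]$ and $\E[f]\ge0$ \citep{gin,syl}.
\item[(F5)] Under Assumption~\ref{ass:ly}, $\int e^{zs}\rho(s)ds=e^{\alpha_0z^2}\prod_{j\ge1}(1+\alpha_jz^2)$ with $\alpha_j\ge0$ and $\sum_j\alpha_j<\infty$ \citep{new}. The function $\cosh z$ has the same form.
\item[(F6)] At most $\Delta^{2(l-1)}$ subtrees of $G$ with $l$ vertices contain a given vertex, as each is traced by a closed walk of length $2(l-1)$. Thus $G$ has at most $d\Delta^{2k}$ connected sets with at most $k$ vertices.
\end{itemize}

Our only input about the symmetry-broken phase is the following theorem. Let $\Lambda_L(z)=z+[-L,L]^D$. Call $z$ \emph{good} if (i) an open path joins $\Lambda_L(z)$ to the boundary of $\Lambda_{8L}(z)$, and (ii) any two open paths from $\Lambda_{2L}(z)$ to the boundary of $\Lambda_{4L}(z)$ are connected by open edges in $\Lambda_{8L}(z)$.

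\begin{theorem}[\citet{gpps}; local uniqueness]
\label{thm:gpps}
Consider the $\varphi^4$ random cluster measure, i.e. the law of $(r,\omega)$, on $\Lambda_{10L}(z)\subset\Z^D$ with $D\ge2$, $h=0$ and $\beta>\beta_c$. The probability that $z$ is good tends to one as $L\to\infty$, uniformly in the boundary condition, that is, in the values of $r$ and the connections outside the box.
\end{theorem}

We also need some moment bounds. Let $Z_h=\int\exp(\sum J_{ij}x_ix_j+h\sum x_i)\prod_i\rho(x_i)dx$.

\begin{lemma}
\label{lem:moments}
For $h\in[0,H]$, $s\in[0,1]$, $t\ge0$ and $S\subset\{1,\dots,d\}$:
\begin{itemize}
\item[(i)] $1\le Z_h\le e^{Cd}$ and $\int e^{\norm{x}^2}d\nu_h\le e^{Cd}$;
\item[(ii)] $1+\chi^2(\nu_{h+s}\|\nu_h)\le e^{Csd}$;
\item[(iii)] $\nu_h(\norm{x_S}>C\sqrt{|S|}+t)\le e^{-t^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Jensen's inequality gives $Z_h\ge1$. The exponent defining $Z_h$ is at most $C(d+\norm{x}^2)$ in absolute value, and $\int e^{Cs^2}\rho(s)ds<\infty$. This proves (i). The map $h\mapsto Z_h$ is even and convex, so $Z_{h+s}\ge Z_h$. Therefore
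\begin{align*}
1+\chi^2(\nu_{h+s}\|\nu_h)\le\int e^{2s\sum x_i}d\nu_h\le e^{sd}\Big(\int e^{\norm{x}^2}d\nu_h\Big)^s,
\end{align*}
which proves (ii).

For (iii), let $q$ be $\nu_h$ conditioned on $x\ge0$, which is totally positive. The ratio $\nu_h^+/q$ is proportional to $\sum_\sigma\exp\big(\sum J_{ij}r_ir_j(\sigma_i\sigma_j-1)+h\sum r_i(\sigma_i-1)\big)$ and is decreasing. Choose $R_0>0$ such that $U''\ge\beta\Delta+1$ on $[R_0,\infty)$ and $U'(R_0)\ge\beta\Delta R_0+H$. Let $q'$ be $q$ conditioned on $\min_ix_i\ge R_0$. By (F1), $\nu_h^+$ is stochastically dominated by $q$, and $q$ by $q'$. The density $q'$ is $1$-strongly log-concave. With $y_i=x_i-R_0$, integration by parts gives
\begin{align*}
1=\E_{q'}[-y_i\partial_i\log\nu_h]\ge(\beta\Delta+1)\E_{q'}[y_i^2]-\sum_jJ_{ij}\E_{q'}[y_iy_j].
\end{align*}
Choosing $i$ to maximise $\E_{q'}[y_i^2]$ shows that this maximum is at most $1$. So $\E_{q'}\norm{x_S}\le(R_0+1)\sqrt{|S|}$, and (F2) concludes.
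\end{proof}

\section{Proofs for Section~\ref{sec:tp}}

\subsection{Proof of Theorem~\ref{thm:never}}
\label{app:never}

Let $X$ be the untempered diffusion driven by the same Brownian motion as $Y$, with $X_0\le Y_0$. It does not explode, because the Hessian is bounded below. The difference $\zeta=Y-X$ solves
\begin{align*}
\dot\zeta_t=A_t\zeta_t+u_t,\qquad A_t=-\int_0^1\nabla^2V_\pi(X_t+s\zeta_t)ds.
\end{align*}
The matrix $A_t$ is continuous in $t$ and has nonnegative off-diagonal entries. On a bounded time interval, adding a large multiple of the identity makes all its entries nonnegative. Hence the fundamental matrix of this linear equation has nonnegative entries, and $X_t\le Y_t$ for all $t$. Taking $u=0$ shows that $P_t$ preserves increasing functions.

Now take $X_0=Y_0$. By reversibility, $\mu_0P_t$ has density $\varrho=P_t(\mu_0/\pi)$ with respect to $\pi$, and $\varrho$ is increasing. For $a>0$ let $E_a(\mu)=\sup_A\{\mu(A)-a\pi(A)\}$. For $\mu_0P_t$ the supremum is attained at $A=\{\varrho>a\}$, whose indicator is increasing. So
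\begin{align*}
E_a(\mu_0P_t)=\Pb(X_t\in A)-a\pi(A)\le\Pb(Y_t\in A)-a\pi(A)\le E_a(\mathrm{Law}(Y_t)).
\end{align*}
The claim follows from the representation $D_f(\mu\|\pi)=\int_{(0,\infty)}\big(E_a(\mu)-(1-a)_+\big)f''(da)$, valid for convex $f$ with $f(1)=0$ \citep{lv}. For geometric tempering, $u_t\ge0$ because $\lambda_t\le1$ and $\mu_0/\pi$ is increasing.

\subsection{Proof of Proposition~\ref{prop:transfer}}
\label{app:transfer}

The distance $\dup$ satisfies the triangle inequality. Since $P_t$ preserves increasing functions, we also have $\dup(\mu P_t,\nu P_t)\le\dup(\mu,\nu)$. Hence
\begin{align*}
\dup(\pi_0P_{M\tau},\pi_M)\le\sum_{j=1}^M\dup(\pi_{j-1}P_\tau,\pi_j).
\end{align*}
Let $P^j$ be the Langevin semigroup of $\pi_j$, let $f$ be increasing with values in $[0,1]$, and put $g=P^j_\tau f$. As $\nabla\log(\pi_j/\pi)\ge0$, the coupling above gives $P_\tau f\le g$. The spectral theorem gives $\int\norm{\nabla g}^2d\pi_j\le1/\tau$. By Cauchy--Schwarz and \eqref{eq:wpi},
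\begin{align}
\label{eq:warm}
|\pi_{j-1}(g)-\pi_j(g)|\le\sqrt{\chi^2(\pi_{j-1}\|\pi_j)\Var_{\pi_j}(g)}\le\sqrt{W(A/\tau+\delta)}.
\end{align}
Since $\pi_j(g)=\pi_j(f)$, this bounds each term of the sum. The last assertion holds because the total variation distance is attained on the set $\{P_{M\tau}(\pi_0/\pi)>1\}$, whose indicator is increasing.

\section{Functional inequalities}

By approximation, it suffices to prove Theorem~\ref{thm:cluster} and Proposition~\ref{prop:wpi} for bounded $C^1$ functions with bounded gradient.

\subsection{Proof of Proposition~\ref{prop:moduli}}
\label{app:moduli}

\paragraph{Currents.}
We treat the ghost as a vertex whose single-site law is uniform on $\{-1,1\}$. This changes neither $Z:=Z_h$ nor the law of $r$. Let $m_v(j)$ be the $j$-th \emph{absolute} moment of the single-site law at $v$, so that $m_\gh\equiv1$. For $v\ne\gh$, integration by parts and $sU'(s)\ge s^2-C$ give $m_v(j+2)\le(j+C)m_v(j)$. The ratios $m_v(j+1)/m_v(j)$ increase with $j$ by Cauchy--Schwarz, so
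\begin{align}
\label{eq:ratio}
c\le m_v(j+1)/m_v(j)\le C\sqrt{1+j}.
\end{align}

A current $\bn$ assigns a nonnegative integer to each edge. Let $\deg_v\bn$ be the sum of these integers over the edges at $v$, and $\partial\bn$ the set of vertices of odd degree. Define
\begin{align*}
w(\bn)=\prod_e\frac{J_e^{\bn_e}}{\bn_e!}\prod_vm_v(\deg_v\bn),\qquad
Q_\bn(r)=\prod_{v\ne\gh}\frac{2r_v^{\deg_v\bn}\rho(r_v)}{m_v(\deg_v\bn)}.
\end{align*}
Each $Q_\bn$ is a product probability density on $(0,\infty)^d$. By (F2) and tensorisation,
\begin{align}
\label{eq:Qpoincare}
\Var_{Q_\bn}(F)\le C\,Q_\bn(\norm{\nabla F}^2).
\end{align}
Let $\E_\sigma$ denote the average over independent uniform signs. Expanding the exponential shows that, for every vertex set $A$,
\begin{align}
\label{eq:lift}
\sum_{\partial\bn=A}w(\bn)Q_\bn(r)=\prod_{v\ne\gh}2\rho(r_v)\;\E_\sigma\Big[\prod_{v\in A}\sigma_v\,e^{\sum J_{ij}r_ir_j\sigma_i\sigma_j}\Big]\le Z\nu_h^+(r),
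\end{align}
with equality for $A=\emptyset$. In particular $\sum_{\partial\bn=A}w(\bn)\le Z$.

Let $\bn,\bn'$ be independent with law $w/Z$ on $\{\partial\bn=\emptyset\}$. Then $\nu_h^+=\E[Q_\bn]$, and the variance decomposition with \eqref{eq:Qpoincare} gives
\begin{align}
\label{eq:decomp}
\Var_{\nu_h^+}(F)\le C\nu_h^+(\norm{\nabla F}^2)+\tfrac12\E\big[(Q_\bn(F)-Q_{\bn'}(F))^2\big].
\end{align}

Regard $\bm=\bn+\bn'$ as a multigraph with labelled parallel edges, and let $\ell$ be its number of edges. For each $e$, colour a uniformly chosen set of $\bn_e$ of its $\bm_e$ copies red and the others blue. If a colouring $\mathsf c$ has red and blue degrees $a_v,b_v$, the probability of $(\bm,\mathsf c)$ is
\begin{align}
\label{eq:colour}
\frac1{Z^2}\prod_e\frac{J_e^{\bm_e}}{\bm_e!}\;\Theta(\mathsf c),\qquad
\Theta(\mathsf c):=\prod_vm_v(a_v)m_v(b_v)\ind\{a_v,b_v\text{ even}\}.
\end{align}
The definition of $\Theta$ makes sense for every colouring of the half-edges, even if the two halves of an edge have different colours.

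\paragraph{Pairings.}
Consider a vertex $v$ with $2p$ half-edges. A \emph{marked pairing} is a perfect matching of these half-edges in which each pair is marked ``equal'' or ``opposite''. A colouring is compatible with it if the two colours in every pair obey the mark. We claim that there are weights $B_v\ge0$ on marked pairings such that, for every colouring with $a$ red and $b$ blue half-edges,
\begin{align}
\label{eq:wind}
\sum_{\mathsf P\text{ compatible}}B_v(\mathsf P)=m_v(a)m_v(b)\ind\{a,b\text{ even}\}.
\end{align}
Let $\xi,\xi'$ be independent samples from the single-site law at $v$. By (F5),
\begin{align*}
\E\,e^{y\xi+z\xi'}=e^{\alpha_0(y^2+z^2)}\prod_{j\ge1}\big(1+\alpha_j(y^2+z^2)+\alpha_j^2(yz)^2\big).
\end{align*}
This is a power series in $y^2+z^2$ and $yz$ with nonnegative coefficients. Its part of degree $2p$ gives
\begin{align}
\label{eq:LY}
\E(y\xi+z\xi')^{2p}=\sum_{j=0}^p\theta_j(y^2+z^2)^j(2yz)^{p-j},\qquad\theta_j\ge0.
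\end{align}
Define $B_v$ by spreading the mass $\theta_j$ uniformly over the marked pairings with $j$ equal pairs. For such a pairing, the sum of $y^az^b$ over compatible colourings is $(y^2+z^2)^j(2yz)^{p-j}$. By symmetry, the left-hand side of \eqref{eq:wind} depends only on $(a,b)$. Multiplied by $\binom{2p}{a}$, it is therefore the coefficient of $y^az^b$ in \eqref{eq:LY}, which is $\binom{2p}{a}\E[\xi^a]\E[\xi^b]$. This proves \eqref{eq:wind}.

Given $(\bm,\mathsf c)$, draw at each vertex a compatible marked pairing with probability proportional to $B_v$. Write $\mathsf P$ for the whole collection and $B(\mathsf P)=\prod_vB_v(\mathsf P_v)$. The probability of $(\bm,\mathsf P,\mathsf c)$ is then given by \eqref{eq:colour} with $\Theta(\mathsf c)$ replaced by $B(\mathsf P)\ind\{\mathsf c\text{ compatible with }\mathsf P\}$.

\paragraph{A path from $\bn$ to $\bn'$.}
The pairings split the edges of $\bm$ into closed trails. List the edges trail after trail, in order along each trail, by a rule depending only on $(\bm,\mathsf P)$. Let $\mathsf c_t$ be obtained from $\mathsf c$ by switching the colours of the first $\min(t,\ell)$ edges, and let $\bn_t,\bn_t'$ be its red and blue currents. Then $\bn_0=\bn$ and $\bn_\ell=\bn'$. Switching both members of a pair preserves its mark, so $\mathsf c_t$ violates either zero or two pairs of $\mathsf P$. For fixed $(\bm,\mathsf P,t)$ the map $\mathsf c\mapsto\mathsf c_t$ is injective.

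Fix $\bm$ and an edge colouring $\tilde{\mathsf c}$ with degrees $\tilde a_v,\tilde b_v$. If $\tilde{\mathsf c}$ violates exactly two pairs, recolouring one half-edge in each restores compatibility. By \eqref{eq:wind},
\begin{align*}
\sum_{\mathsf P}B(\mathsf P)\ind\{\tilde{\mathsf c}\text{ violates 0 or 2 pairs}\}\le\sum_{\mathsf c'}\Theta(\mathsf c')\le C(1+\ell)^3\prod_vm_v(\tilde a_v)m_v(\tilde b_v).
\end{align*}
Here $\mathsf c'$ runs over the at most $(1+2\ell)^2$ half-edge colourings that differ from $\tilde{\mathsf c}$ in zero or two places, and each recolouring costs a factor of at most $C\sqrt{1+\ell}$ by \eqref{eq:ratio}. The middle sum vanishes unless at most two vertices have odd red degree. Summing over the colourings with prescribed red and blue currents gives
\begin{align}
\label{eq:congestion}
\Pb(\bn_t=\tilde\bn,\ \bn_t'=\tilde\bn')\le C(1+\ell)^3\,\frac{w(\tilde\bn)w(\tilde\bn')}{Z^2}\,\ind\{\partial\tilde\bn=\partial\tilde\bn',\ |\partial\tilde\bn|\le2\},
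\end{align}
where $\ell$ is the number of edges of $\tilde\bn+\tilde\bn'$.

\paragraph{Conclusion.}
Lemma~\ref{lem:moments}(i), applied also with doubled couplings and field, gives $\E[2^\ell]\le e^{Cd}$. So $\Pb(\ell>\ell_0)\le e^{-k}$ for a positive integer $\ell_0\le C(d+k)$. Sum \eqref{eq:congestion} over $\tilde\bn'$, and use \eqref{eq:Qpoincare} and \eqref{eq:lift} for each of the at most $(d+1)^2$ possible sets $\partial\tilde\bn$. This yields, for each $t$,
\begin{align}
\label{eq:each}
\E\big[\ind\{\ell\le\ell_0\}\Var_{Q_{\bn_t}}(F)\big]\le C\ell_0^3d^2\,\nu_h^+(\norm{\nabla F}^2).
\end{align}
Adding an edge $ij$ to a current multiplies the density $Q$ by $r_ir_j$, up to normalisation. When $\ell\le\ell_0$, \eqref{eq:ratio} bounds the $\chi^2$ divergence of the new density from the old one by $C\ell_0$. By Cauchy--Schwarz,
\begin{align*}
\big(Q_{\bn_{t+1}}(F)-Q_{\bn_t}(F)\big)^2\le C\ell_0\big(\Var_{Q_{\bn_t}}(F)+\Var_{Q_{\bn_{t+1}}}(F)\big).
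\end{align*}
Telescoping over $\ell_0$ steps and using \eqref{eq:each}, the last term of \eqref{eq:decomp} is at most $C\ell_0^6d^2\nu_h^+(\norm{\nabla F}^2)+e^{-k}\osc(F)^2$. This proves the proposition.

\subsection{Proof of Theorem~\ref{thm:cluster}}
\label{app:cluster}

Put $K_{ij}=J_{ij}r_ir_j$. Given $r$, the pair $(\sigma,\omega)$ has probability proportional to
\begin{align}
\label{eq:ES}
\prod_{e\in\omega}(e^{2K_e}-1)\;\ind\{\sigma\text{ is constant on each cluster of }\omega\}.
\end{align}
The next lemma is a form of the theorem of \citet{gj}, based on the coupling of \citet{grj}. We give the proof because we need a constant that does not depend on the couplings.

\begin{lemma}
\label{lem:gj}
Let $(\sigma,\omega)$ have law \eqref{eq:ES} on a graph with $p$ vertices, let $f(\sigma)$ be even, and let $\cC_*(\omega)$ be any cluster. Set $\Gamma(\omega)=\sum_{\cC\ne\cC_*}\E[(f(\sigma^\cC)-f(\sigma))^2\mid\omega]$. Then $\Var(f)\le2p^6\,\E[\Gamma]$.
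\end{lemma}

\begin{proof}
Given $\omega$, $f$ depends only on the signs of the clusters relative to $\cC_*$, and these are independent and uniform. The Efron--Stein inequality gives $\Var(f\mid\omega)\le\Gamma(\omega)$. Let $F(\omega)=\E[f\mid\omega]$. If an edge $e$ joins two different clusters, one of them is not $\cC_*$. Flipping that one whenever the two signs disagree turns a sample given $\omega$ into a sample given $\omega\cup\{e\}$. Hence, for every $e$,
\begin{align}
\label{eq:edge}
(F(\omega\cup\{e\})-F(\omega))^2\le\Gamma(\omega).
\end{align}

Let $\phi$ be the law of $\omega$. For an edge set $\eta$ let $w(\eta)=\prod_{e\in\eta}\tanh K_e$, and put $Z=\sum_{\partial\eta=\emptyset}w(\eta)$. Let $B$ contain each edge $e$ independently with probability $\tanh K_e$. For $\eta\subset\omega$,
\begin{align*}
w(\eta)\Pb(\eta\cup B=\omega)=\prod_{e\in\omega}\tanh K_e\prod_{e\notin\omega}(1-\tanh K_e).
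\end{align*}
If $\omega$ has $l$ clusters, it has $2^{|\omega|-p+l}$ subsets $\eta$ with $\partial\eta=\emptyset$, and either that many or none with $\partial\eta=A$. Since $2\tanh K/(1-\tanh K)=e^{2K}-1$, we obtain
\begin{align}
\label{eq:lift2}
\sum_{\partial\eta=A}w(\eta)\Pb(\eta\cup B=\omega)\le Z\phi(\omega),\quad\text{with equality for }A=\emptyset.
\end{align}

Take $\eta,\eta'$ independent with law $w/Z$ on $\{\partial\eta=\emptyset\}$. Split their symmetric difference into cycles by a fixed rule, and toggle its edges one at a time in both sets, cycle after cycle and in order along each cycle. Call the results $\eta_t,\eta_t'$. For each $t$, the map $(\eta,\eta')\mapsto(\eta_t,\eta_t')$ is injective and preserves the product of the weights, and $\partial\eta_t=\partial\eta_t'$ has zero or two elements. By \eqref{eq:lift2}, first $\Pb(\eta_t=\tilde\eta)\le w(\tilde\eta)/Z$, and then the law of $\eta_t\cup B$ is at most $p^2\phi$.

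Once $\eta'\cup B$ is reached, replace $B$ by an independent copy one edge at a time; all these configurations have law $\phi$. We have joined two independent samples from $\phi$ by at most $p^2$ steps, each changing at most one edge. Cauchy--Schwarz and \eqref{eq:edge} give $\Var_\phi(F)\le\frac12p^4\cdot2p^2\,\E[\Gamma]$. Adding $\E\Var(f\mid\omega)$ proves the lemma.
\end{proof}

To prove the theorem, let $F(r)=\E_h[f\mid r]$. Then
\begin{align*}
\partial_iF=\E_h[\sigma_i\partial_if\mid r]+\mathrm{Cov}\Big(f,\ \sigma_i\big(h+\textstyle\sum_{j\ne\gh}J_{ij}x_j\big)\,\Big|\,r\Big),
\end{align*}
so $\norm{\nabla F}^2\le2\E_h[\norm{\nabla f}^2\mid r]+C(d+\norm{r}^2)\Var(f\mid r)$. By Lemma~\ref{lem:moments}(i), for $C$ large enough, $\E_h[(d+\norm{r}^2)\ind\{\norm{r}^2>C(d+k)\}]\le e^{-k}$. Proposition~\ref{prop:moduli} and the identity $\Var(f)=\Var(F)+\E_h\Var(f\mid r)$ now give
\begin{align*}
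\Var_{\nu_h}(f)\le C(d+k)^9\Big(\int\norm{\nabla f}^2d\nu_h+\E_h\Var(f\mid r)+e^{-k}\osc(f)^2\Big).
\end{align*}
For each $r$, apply Lemma~\ref{lem:gj} on the graph with the ghost to the even function $(\sigma,\sigma_\gh)\mapsto f((\sigma_\gh\sigma_ir_i)_i)$, with $\cC_*=\cC_\gh$. This proves the first assertion. If $h=0$ and $f$ is even, apply the lemma directly on $G$.

\subsection{Proof of Proposition~\ref{prop:wpi}}
\label{app:wpi}

Let $I_j=\{1,\dots,j\}$, and let $\partial I_j$ be the set of edges of $G$ with exactly one endpoint in $I_j$. On the torus we number the vertices lexicographically.

\begin{definition}
A set $S\subset\{1,\dots,d\}$ is \emph{$k$-thin} if, for every $j$, the endpoints of the edges of $\partial I_j$ that touch $S$ can be covered by two connected subsets of $G$ with at most $k$ vertices each.
\end{definition}

In particular, a $k$-thin cluster does not contain the ghost. We first show that thin clusters are cheap to flip, and then that the relevant clusters are thin.

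\begin{lemma}
\label{lem:flip}
For $h\in[0,H]$, $k\ge1$ and every vertex $v$,
\begin{align*}
\E_h\big[\ind\{\cC_v\text{ is $k$-thin}\}(f(x^{\cC_v})-f(x))^2\big]\le d\,e^{Ck}\int\norm{\nabla f}^2d\nu_h+d\,e^{-k}\osc(f)^2.
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}(iii) and (F6), with probability at least $1-de^{-k}$ every connected set $S$ with $|S|\le k$ has $\norm{r_S}^2\le Ck$. The exceptional event accounts for the last term, so we fix such an $r$ and work under \eqref{eq:ES}. For every $k$-thin set and every $j$, the sum of $K_e$ over the edges of $\partial I_j$ that touch the set is then at most $C_1k$. We claim that, for all $j$ and $\sigma'$,
\begin{align}
\label{eq:sweep}
\Pb_h\big(\cC_v\text{ is $k$-thin},\ \sigma^{\cC_v\cap I_j}=\sigma'\mid r\big)\le e^{2C_1k}\,\Pb_h(\sigma=\sigma'\mid r).
\end{align}

Let $R$ be the set of open edges of $\partial I_j$ inside $\cC_v$. Map $(\sigma,\omega)$ to $(\sigma',\omega')=(\sigma^{\cC_v\cap I_j},\omega\setminus R)$. The signs $\sigma'$ are constant on the clusters of $\omega'$. A preimage of $(\sigma',\omega')$ is determined by $R$, and its weight is $\prod_{e\in R}(e^{2K_e}-1)$ times that of $(\sigma',\omega')$.

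To sum over $R$, let $B$ contain each edge of $\partial I_j\setminus\omega'$ independently with probability $1-e^{-2K_e}$. For a preimage with cluster $\cC_v$ and edge set $R$, let $A_R$ be the event that the edges of $B$ touching $\cC_v$ are exactly those of $R$. On $A_R$, the cluster of $v$ in $\omega'\cup B$ is $\cC_v$, so $B$ determines $R$. The events $A_R$ are therefore disjoint. Thinness gives $\Pb(A_R)\ge e^{-2C_1k}\prod_{e\in R}(e^{2K_e}-1)$. Hence $\sum_R\prod_{e\in R}(e^{2K_e}-1)\le e^{2C_1k}$, and summing over $\omega'$ proves \eqref{eq:sweep}.

Now telescope $f(x^{\cC_v})-f(x)$ along the points $x^{\cC_v\cap I_j}$, $j=0,\dots,d$. The $j$-th step either does nothing or flips coordinate $j$, and \eqref{eq:sweep} applies to both of its endpoints. By Cauchy--Schwarz and integration over $r$, the non-exceptional part of the expectation is at most
\begin{align*}
d\,e^{2C_1k}\sum_{j=1}^d\int\min\{\nu_h(x),\nu_h(x^{\{j\}})\}\big(f(x^{\{j\}})-f(x)\big)^2dx.
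\end{align*}
Subtracting the conditional mean of $f$ given $(x_i)_{i\ne j}$ from both values of $f$ bounds the $j$-th integral by $4\E_h\Var(f\mid(x_i)_{i\ne j})$. By (F2), this is at most $C\int(\partial_jf)^2d\nu_h$.
\end{proof}

\begin{lemma}
\label{lem:field}
Let $h\ge0$. For every family $\mathcal S$ of subsets of $\{1,\dots,d\}$ and every $m\ge2$,
\begin{align*}
\Pb_h(\cC_v\in\mathcal S)\le\Pb_0(\cC_v\in\mathcal S),\qquad
\Pb_h(\gh\notin\cC_v,\ |\cC_v|\ge m)\le e^{-m}+e^{-chm}.
\end{align*}
\end{lemma}

\begin{proof}
In the joint density of $(x,\omega)$, a closed edge $ij$ contributes the factor $e^{-J_{ij}r_ir_j}$. So, for $\gh\notin S$, the density of $r_S$ on the event $\{\cC_v=S\}$ is a factor independent of $h$ times $e^{-h\sum_Sr_i}\,Y_h/Z_h$, where
\begin{align*}
Y_h=\int\exp\Big(\sum_{ij\in G:\,i,j\notin S}J_{ij}x_ix_j+\sum_{j\notin S}(hx_j-a_j|x_j|)\Big)\prod_{j\notin S}\rho(x_j)dx_j,\qquad a_j=\sum_{i\in S}J_{ij}r_i.
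\end{align*}
The ratio $Y_h/Y_0$ is the expectation of $\exp(h\sum_{j\notin S}x_j)$ in a zero-field ferromagnet. Expand this exponential in monomials. By (F4), its expectation can only increase when we lower each $a_j$ to zero, then restore the vertices of $S$ and their couplings, and finally insert the factor $\exp(h\sum_Sx_i)$. Hence $Y_h/Y_0\le Z_h/Z_0$, that is,
\begin{align}
\label{eq:tilt}
\Pb_h(\cC_v=S,\ dr_S)\le e^{-h\sum_Sr_i}\,\Pb_0(\cC_v=S,\ dr_S).
\end{align}
This gives the first claim.

For the second, choose $\eta>0$ with $2\beta\Delta^4\eta^2=e^{-3}$. Given $x$, a tree with $l\ge2$ vertices is open with probability at most the product of $2\beta r_ir_j$ over its edges. If $\sum r_i\le\eta l$ on the tree, the inequality of arithmetic and geometric means bounds this product by $(2\beta\Delta^2\eta^2)^{l-1}$. Every cluster has an open spanning tree, so (F6) gives
\begin{align*}
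\Pb_0\Big(|\cC_v|\ge m,\ \sum_{i\in\cC_v}r_i\le\eta|\cC_v|\Big)\le\sum_{l\ge m}e^{-3(l-1)}\le e^{-m}.
\end{align*}
On the rest of the event $\{|\cC_v|\ge m\}$, the exponential factor in \eqref{eq:tilt} is at most $e^{-\eta hm}$.
\end{proof}

The last lemma is a coarse-graining argument in the style of \citet{pis}.

\begin{lemma}
\label{lem:torus}
In setting (b), let $1\le k\le cN$. With $\Pb_0$-probability at least $1-Cde^{-ck}$, at most one cluster of the torus is not $k$-thin, and any such cluster has at least $cd$ vertices.
\end{lemma}

\begin{proof}
Let $\mathrm{pr}$ be the projection that forgets the first coordinate. For each $j$, the edges of $\partial I_j$ have their endpoints in three consecutive layers of the first coordinate, or in the layers $N-1$ and $0$. If $S$ is connected, then so is $\mathrm{pr}(S)$ together with its neighbours. Taking the product of this set with each of the two groups of layers shows that $S$ is $k$-thin whenever $6D|\mathrm{pr}(S)|\le k$.

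Fix a large $L$. By decreasing $c$ we may assume that $N/L$ is as large as needed. Let $q=\lceil N/L\rceil$ and $z_i=\lfloor iN/q\rfloor$ for $i\in\Z^D$, so that neighbouring centres are between $L/2$ and $L$ apart. Extend $\omega$ periodically to $\Z^D$, and call the index $i$ good if $z_i$ is good and bad otherwise. By Theorem~\ref{thm:gpps} and the Markov property of $(r,\omega)$, the probability that $i$ is good, given the states of all indices at $\ell^\infty$ distance more than $50$ from $i$ in $(\Z/q\Z)^D$, is uniformly close to one. By \citet{lss}, the good indices in $(\Z/q\Z)^D$ dominate independent site percolation with a density that tends to one as $L\to\infty$.

Say that a set is $*$-connected if it is connected when diagonal steps are allowed. For $L$ large and integer $1\le m\le q/4$, the following both hold with probability at least $1-de^{-m}-Ce^{-cq}$.
\begin{itemize}
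\item[(E1)] Every $*$-connected set of bad indices in $\Z^D$ has at most $m$ elements. This is a union bound over the at most $q^D9^{Dm}$ such sets of size $m+1$, counted up to periodicity; each projects injectively to $(\Z/q\Z)^D$.
\item[(E2)] There is a connected set $\mathcal G\subset[0,q)^D$ of at least $q^D/2$ good indices. For independent percolation of high density this fails with probability at most $Ce^{-cq^{D-1}}$ \citep{dp}.
\end{itemize}
Assume (E1) and (E2). Let $\cC$ be a cluster in $\Z^D$ of $\ell^\infty$ diameter larger than $8L$, and let $\mathcal H=\{i:\cC\cap\Lambda_{2L}(z_i)\ne\emptyset\}$. This set is connected. If $i\in\mathcal H$ is good, then by (ii) the cluster $\cC$ contains the path in (i) and so meets $\Lambda_L(z_i)$. Consequently, all neighbours of $i$ lie in $\mathcal H$, and $i$ belongs to the set $\mathcal H$ of no other such cluster.

Let $O$ be a connected component of $\Z^D\setminus\mathcal H$, and let $\partial O$ be the set of indices of $\mathcal H$ adjacent to $O$. All of them are bad. Since $\mathcal H$ and $O$ are connected, $\partial O$ is $*$-connected \citep[Lemma 2]{tim}. Hence $|\partial O|\le m$. There are two cases.

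\emph{Some $O$ is infinite.} The complement of the bounding box of $\partial O$ is connected, avoids $\partial O$ and meets $O$, so it lies in $O$. Every line in the first direction that meets $\mathcal H$ therefore meets $\partial O$. Thus $|\mathrm{pr}(\mathcal H)|\le m$ and $|\mathrm{pr}(\cC)|\le(2L+1)^{D-1}m$.

\emph{Every $O$ is finite.} Each $O$ lies in the bounding box of $\partial O$, so it has diameter less than $m$. The connected set $\mathcal G$ has diameter at least $q/2-1\ge m$, so it meets $\mathcal H$. As its indices are good, it is contained in $\mathcal H$. At most one cluster has this property. Its image in the torus meets $\Lambda_{2L}(z_i)$ for all $i\in\mathcal G$, and so has at least $q^D/(2\cdot9^D)\ge cd$ vertices.

Every cluster of the torus is the image of a cluster of $\Z^D$. Apart from the image of the exceptional cluster in the second case, all of them have projections of size at most $(8L+1)^{D-1}m$. Take $m=\lfloor k/(6D(8L+1)^{D-1})\rfloor$. If this is zero, the lemma is trivial for $C$ large.
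\end{proof}

\paragraph{Conclusion.}
Let $k'=C_2k$, with $C_2$ a large constant. Let $\mathcal B$ be the event that some cluster other than $\cC_*$ is not $k'$-thin. We claim that $\Pb_h(\mathcal B)\le Cd^2e^{-ck'}$ in each case of the proposition.
\begin{itemize}
\item In setting (a), a connected set with at most $k'/(\Delta+1)$ vertices is $k'$-thin, since together with its neighbours it has at most $k'$ vertices. The second part of Lemma~\ref{lem:field}, with $h\ge b$, and a union bound over $v$ give the claim.
\item In setting (b) with $h\ge k'/d$, consider clusters that do not contain the ghost. Those with at least $cd$ vertices are controlled by the second part of Lemma~\ref{lem:field}. Smaller ones that are not $k'$-thin are controlled by its first part and Lemma~\ref{lem:torus}.
\item In setting (b) with $h=0$ and $f$ even, let $\cC_*$ be a cluster that is not $k'$-thin if there is one, and apply Lemma~\ref{lem:torus}.
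\end{itemize}
Outside $\mathcal B$, the sum over clusters in Theorem~\ref{thm:cluster} is bounded by summing Lemma~\ref{lem:flip} over $v$. On $\mathcal B$ it is at most $d\,\osc(f)^2$. Applying both results with $k'$ gives
\begin{align*}
\Var_{\nu_h}(f)\le C(d+k')^{15}\Big(d^2e^{Ck'}\int\norm{\nabla f}^2d\nu_h+d^3e^{-ck'}\osc(f)^2\Big),
\end{align*}
with $c,C$ independent of $C_2$. Since $k\ge\log(3d)$, the proposition follows by taking $C_2$ large.

\section{Convergence of the dynamics}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first convert bounds on $\dup$ in both directions into a bound in total variation.

\begin{lemma}
\label{lem:sandwich}
If $\dup(\mu,\nu)\le\delta$ and $\dup(\nu,\mu)\le\delta$ with $\delta\in(0,1]$, then $\TV(\mu P_1,\nu P_1)\le C\big(d+\int\norm{y}d\nu\big)\sqrt\delta$.
\end{lemma}

\begin{proof}
By \citet[Theorem 11]{str}, the first bound gives a coupling $X\sim\mu$, $Y\sim\nu$ with $\Pb(X\le Y)\ge1-\delta$. Let $R=\delta^{-1/2}$, and let $\psi$ be the projection of $\R$ onto $[-R-1,R+1]$. The second bound gives $\E[\psi(Y_i)-\psi(X_i)]\le2(R+1)\delta$. The negative part of this difference also has mean at most $2(R+1)\delta$, so $\E|\psi(Y_i)-\psi(X_i)|\le6(R+1)\delta$. On $\{\norm{Y}\le R\}$ we have $\min(1,\norm{X-Y})\le\sum_i|\psi(Y_i)-\psi(X_i)|$. With Markov's inequality this yields $\E\min(1,\norm{X-Y})\le(12d+\E\norm{Y})\sqrt\delta$. Conclude with (F3).
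\end{proof}

Let $k=C_0\log(d/\varepsilon)$ with $C_0$ large. We use Proposition~\ref{prop:wpi} only with fixed multiples of $k$. In setting (b) these are admissible once the constant $C$ in the theorem is large enough: the condition $e^{-N/C}\le\varepsilon<1/2$ forces $N>C\log2$ and $\log(d/\varepsilon)\le D\log N+N/C$.

\paragraph{Step 1: reaching a bounded field.}
Choose a smooth, compactly supported $\vartheta\ge(\beta\Delta+1-U'')_+$. Let $\Psi'(s)=\int_s^\infty\vartheta$ and $H=b+1+\int_\R\vartheta$. The density $\tilde\pi\propto\pi\exp(\sum_i\Psi(x_i))$ is totally positive and $1$-strongly log-concave, and both $\tilde\pi/\pi$ and $\nu_H/\tilde\pi$ are increasing. Let $\tilde P$ be its Langevin semigroup. The coupling of Appendix~\ref{app:never} gives $\dup(\delta_xP_t,\delta_x\tilde P_t)=0$, and (F1) gives $\dup(\tilde\pi,\nu_H)=0$. Strong log-concavity and $\norm{\nabla\log\tilde\pi(0)}\le H\sqrt d$ give $\int\norm{y}d\tilde\pi\le C\sqrt d\le C\norm{x}$. By synchronous coupling and (F3), for $T_1=1+k+\log\norm{x}$,
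\begin{align*}
\dup(\delta_xP_{T_1},\nu_H)\le\TV(\delta_x\tilde P_{T_1},\tilde\pi)\le Ce^{-(T_1-1)}\int\norm{x-y}d\tilde\pi(y)\le Ce^{-k}.
\end{align*}

\paragraph{Step 2: following the tempering path.}
Let $h_0$ be the lower end of the range of fields in Proposition~\ref{prop:wpi}: $h_0=b$ in setting (a), and $h_0=Ck/d\le1$ in setting (b). Put $\nu=\nu_{h_0}$. Lower the field from $H$ to $h_0$ in $M=\lceil Hd\rceil$ equal steps. By Lemma~\ref{lem:moments}(ii), consecutive distributions have $\chi^2$ divergence at most $C$. Apply Proposition~\ref{prop:transfer} with $A=e^{Ck}$, $\delta=e^{-k}$ and $\tau=A/\delta$. Together with Step 1, this gives, for $T=T_1+M\tau\le e^{Ck}\log\norm{x}$,
\begin{align}
\label{eq:upper}
\dup(\delta_xP_T,\nu)\le Cde^{-k/2}.
\end{align}

\paragraph{Step 3: the reverse comparison.}
We may assume that $\min_ix_i\ge C+\sqrt{2k}$. Lemma~\ref{lem:moments}(iii) then gives $\dup(\nu,\delta_x)\le\nu(\{y:y\not\le x\})\le de^{-k}$. By Lemma~\ref{lem:moments}(ii), $W:=1+\chi^2(\nu\|\pi)\le e^{C_3k}$ for a constant $C_3$; in setting (a), $W=1$. Since $|e^{-sa}-e^{-(s+T)a}|\le T/s$ for all $a\ge0$, the spectral theorem gives
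\begin{align*}
\TV(\nu P_s,\nu P_{s+T})\le\sqrt W\,T/s\le e^{-k}\qquad\text{for }s\ge Te^{(C_3+1)k}.
\end{align*}
For such $s$, contraction of $\dup$ and \eqref{eq:upper} show that
\begin{align*}
\dup(\delta_xP_{T+s},\nu P_s)\le Cde^{-k/2},\qquad
\dup(\nu P_s,\delta_xP_{T+s})\le e^{-k}+de^{-k}.
\end{align*}
The entropy inequality and Lemma~\ref{lem:moments}(i) give $\int\norm{y}^2d(\nu P_s)\le\KL(\nu P_s\|\pi)+Cd\le\log W+Cd$. By Lemma~\ref{lem:sandwich}, for $C_0$ large,
\begin{align}
\label{eq:close}
\TV(\delta_xP_{T+s+1},\nu P_{s+1})\le C(d+k)\sqrt d\,e^{-k/4}\le\varepsilon/2.
\end{align}
In setting (a), $\nu=\pi$ is invariant and the proof is complete.

\paragraph{Step 4: symmetrisation.}
In setting (b), $P_t$ commutes with the reflection $x\mapsto-x$. So \eqref{eq:close} remains true with $\delta_x$ and $\nu$ replaced by their symmetrisations $\frac12\delta_x+\frac12\delta_{-x}$ and $\bar\nu$. Let $0\le f\le1$, and put $\bar f(y)=\frac12(f(y)+f(-y))$ and $g=P_{s+1}\bar f$. Then $g$ is even, and $\bar\nu P_{s+1}(f)-\pi(f)=\nu(g)-\pi(g)$. Apply Proposition~\ref{prop:wpi} for even functions with $k''=(C_3+2)k$. As in \eqref{eq:warm},
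\begin{align*}
|\nu(g)-\pi(g)|\le\sqrt{W\big(e^{Ck''}/s+e^{-k''}\big)}\le2e^{-k}\le\varepsilon/2\qquad\text{for }s\ge e^{(C+1)k''}.
\end{align*}
All the conditions on $s$ hold once $t=T+s+1\ge(d/\varepsilon)^C\log\norm{x}$ with $C$ large. This proves the theorem.

\subsection{Proofs of Corollaries~\ref{cor:cluster} and~\ref{cor:ula}}
\label{app:cor}

\paragraph{Corollary~\ref{cor:cluster}.}
Flipping $\cC_v$ when it does not contain the ghost is an involution that preserves $\Pb_b$. So the process is reversible for $\pi$, with Dirichlet form
\begin{align*}
\mathcal E(f)=\int\norm{\nabla f}^2d\pi+\tfrac12\sum_v\E_b\big[\ind\{\gh\notin\cC_v\}(f(x^{\cC_v})-f(x))^2\big].
\end{align*}
Let $f_t$ be the evolution under its semigroup of a function with values in $[0,1]$. With $A=C(d+k)^{15}$, Theorem~\ref{thm:cluster} gives
\begin{align*}
\frac{d}{dt}\Var_\pi(f_t)=-2\mathcal E(f_t)\le-\Var_\pi(f_t)/A+e^{-k},
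\end{align*}
and so $\Var_\pi(f_t)\le e^{-t/A}+Ae^{-k}$. As in Lemma~\ref{lem:moments}(i), $\chi^2(\rho^{\otimes d}\|\pi)\le e^{Cd}$. By Cauchy--Schwarz, the squared total variation distance at time $t$ is at most $e^{Cd}(e^{-t/A}+Ae^{-k})$. Take $k$ to be a large multiple of $d+\log(1/\varepsilon)$ and $t\ge Ak$.

\paragraph{Corollary~\ref{cor:ula}.}
We follow the discretisation argument of \citet{dal}. Let $(\bar X_s)$ be the diffusion started from $x$ or $-x$. The dissipativity bound $\langle y,\nabla V_\pi(y)\rangle\ge\norm{y}^2-Cd$ and It\^o's formula give $\sup_s\E\norm{\bar X_s}^p\le C_p(d+\norm{x})^p$ for every $p\ge2$. Moreover,
\begin{align*}
\norm{\nabla V_\pi(y)-\nabla V_\pi(y')}\le C(1+\norm{y}^2+\norm{y'}^2)\norm{y-y'}.
\end{align*}
For $\gamma\le1$, Girsanov's theorem with localisation gives
\begin{align*}
\KL\big(\mathrm{Law}(\bar X_{n\gamma})\,\|\,\mathrm{Law}(X_n)\big)\le\frac14\int_0^{n\gamma}\E\norm{\nabla V_\pi(\bar X_s)-\nabla V_\pi(\bar X_{\gamma\lfloor s/\gamma\rfloor})}^2ds\le Cn\gamma^2(d+\norm{x})^C.
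\end{align*}
Let $t$ be the time in Theorem~\ref{thm:main} and $\gamma=t/n$. The right-hand side is at most $\varepsilon^2$ for some $n\le(d/\varepsilon)^{C'}$. Pinsker's inequality and Theorem~\ref{thm:main} complete the proof.

\end{document}
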